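\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ev}[1]{\mathbb{E}\left[#1\right]}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{prop}{Proposition}

\title{On Optimal Decoding in LLMs:\\
How Editing One Token Gives the\\ Exponential Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model supplies next-token probabilities, and a decoder queries them to choose a sequence. Trauger and Tewari showed that a decoder which always minimizes the expected N-gram Hamming loss needs $|\V|^L-1$ queries on the uniform distribution, where $\V$ is the vocabulary and $L$ is the sequence length. We give a simpler proof of this theorem, with the same constant, for every $N$, and for deterministic and stochastic decoders together. The proof edits one token of a uniformly random sequence. The edit cannot help the decoder's output, and it strictly helps a competing output. No N-gram marginals of the edited distribution and no description of the optimal outputs are needed. The same argument covers a wider class of losses and extends to decoders that sometimes err.
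\end{abstract}

\section{Introduction}

Large language models describe a distribution over sequences one token at a time. A user who wants a correct answer, however, judges the finished sequence. It is therefore natural to ask how many next-token probabilities a decoder must read before it can return a sequence of least expected loss.

\citet{trauger2025} answered this question for the N-gram Hamming loss, a family that runs from the Hamming loss to the 0-1 loss. Their Theorem 4.2 says that a decoder which is optimal for all distributions makes at least $|\V|^L-1$ queries on the uniform one. This is the theorem behind their conclusion that no polynomial-time decoder is always optimal, and it is the theorem we reprove. Theirs is the only earlier proof we know. Our numbering and comparisons refer to the arXiv text; we have not consulted the 2026 journal version.

The hardness of decoding has also been studied when the model is given explicitly. \citet{higuera2011} treat the most probable string of a probabilistic automaton, and \citet{chen2018} treat recurrent networks. \citet{pachet2026} prove that finding the mode of a succinctly described autoregressive model is NP-hard. In a query model, \citet{rege2026} proves exponential lower bounds for algorithms that see a generator only along its own rollouts. Here the decoder may query any prefix it likes.

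Our proof keeps one idea of \citet{trauger2025}: a decoder that stops too early leaves two tokens unqueried after some prefix, and probability can be moved between them unnoticed. This is an instance of the standard certificate argument for decision trees \citep{buhrman2002}. The substance of the theorem is that such a move makes the decoder's output {\em wrong}. Our contribution is to show this by a coupling, a classical way to compare expectations without evaluating them \citep{lindvall1992}. We realize the move as an {\em edit} of one token in the true sequence and compare the losses before and after it. The proof uses no outside result.

Sections \ref{background} and \ref{setup} fix the model. Section \ref{main} states the theorem, compares the two proofs, and records what else the edit gives. The proof itself takes three paragraphs and is in Appendix \ref{main proof}.

\section{Notation and background}\label{background}

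Let $\V$ be a vocabulary of size $q$, and let $L\ge 1$. For $y\in\V^L$, we write $y_i$ for its $i$th token and $y_{i:j}$ for $y_i\cdots y_j$. Juxtaposition denotes concatenation. A {\em prefix} is a string over $\V$ of length $0,1,\dots,L-1$.

A {\em next-token predictor} $p$ gives a distribution $p(\cdot\mid w)$ on $\V$ for every prefix $w$. By the chain rule it defines a distribution on $\V^L$, which we also call $p$.

\subsection{Expected risk}

Given a loss $\ell$, the {\em risk} of an output $z$ under $p$ is $\Ev{\ell(z,Y)}$, where $Y\sim p$. An output is {\em optimal for $p$} if no output has smaller risk.

\subsection{Decoders}\label{decoders}

A {\em query} is a pair $(w,v)$ of a prefix and a token, and its answer is the number $p(v\mid w)$. A {\em decoder} makes queries adaptively, possibly using internal randomness, and then outputs a sequence. A {\em run} is the finite list of its queries and answers, together with its output.

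The decoder sees $p$ only through the answers. Hence a run has the same probability under any two predictors that agree on the queries in that run. For a fixed predictor there are countably many runs, so whatever holds for every run of positive probability holds almost surely. A deterministic decoder is the case of a single run.

\section{Problem setup}\label{setup}

We call a decoder {\em optimal} if, for every predictor $p$, it halts with an output optimal for $p$ with probability one. This covers both the optimal deterministic and the optimal stochastic decoders of \citet{trauger2025}.

Their setting also has an input $x$ and a padding symbol, neither of which affects the theorem. A decoder that is optimal for all distributions must be optimal when the input is constant, so we fix $x$ and suppress it. The distribution in the theorem gives each token of $\V$ probability $1/q$ at every step, which leaves no mass for padding. A padded output has strictly larger risk under it than an unpadded one, so an optimal decoder does not return one. We therefore work in $\V^L$.

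\section{Optimality for N-gram Hamming loss}\label{main}

For $1\le N\le L$, the N-gram Hamming loss is
\[
\ell(z,y)=\sum_{i=1}^{L-N+1}\mathbf{1}\{z_{i:i+N-1}\ne y_{i:i+N-1}\}.
\]
Call a position $i$ a {\em mismatch} if $z_i\ne y_i$. The loss counts the windows of length $N$ that contain a mismatch. This has two immediate consequences.
\begin{enumerate}
\item[(A)] Adding a mismatch never lowers the loss, and the loss is zero exactly when there is no mismatch.
\item[(B)] All outputs $z$ have the same risk when $Y$ is uniform, because the law of the set of mismatches between $z$ and $Y$ does not depend on $z$.
\end{enumerate}

\subsection{An optimal decoder must query every prefix}

\begin{theorem}[\citealp{trauger2025}, Theorem 4.2]\label{main theorem}
Let $1\le N\le L$, and let $\D$ be an optimal decoder for the N-gram Hamming loss, deterministic or stochastic. Let $p(v\mid w)=1/q$ for every prefix $w$ and token $v$. Then, with probability one, $\D$ makes at least $q^L-1$ queries on $p$. If each query takes time $C$, its runtime is therefore at least $C(|\V|^L-1)$.
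\end{theorem}

Appendix \ref{main proof} contains the proof, which shows that $\D$ queries at least $q-1$ tokens after every prefix. The idea is as follows. If two tokens are skipped after a prefix, then one of them, say $a$, is not the token that $\D$ outputs in that position. Editing the other token into $a$ is invisible to $\D$. The edit cannot help the output of $\D$, but it does help another output, and before the edit the two were tied.

\begin{corollary}[\citealp{trauger2025}, Corollary 4.2.1]
If $q\ge2$, no optimal decoder for the N-gram Hamming loss runs in time polynomial in $L$.
\end{corollary}
\begin{proof}
On the uniform predictor it makes at least $2^L-1$ queries.
\end{proof}

The number of queries in Theorem \ref{main theorem} is exact. Querying $q-1$ tokens after each prefix determines the whole predictor, and an optimal output can then be found with no further queries.

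\subsection{Comparison with the original proof}

The original proof rests on Lemma 4.1 of \citet{trauger2025}, which identifies the optimal outputs as the maximizers of the sum of marginals
\[
g(z)=\sum_{i=1}^{L-N+1}\Pr(Y_{i:i+N-1}=z_{i:i+N-1}).
\]
It arranges the conditional probabilities in a weighted tree, averages over levels to find a sparsely queried level, and applies the pigeonhole principle there to find two unqueried siblings. It then asserts, without a calculation, that raising the weight of either sibling gives a sequence through that sibling a larger value of $g$ than the sequences found so far.

This last step needs an argument. For $N<L$ the change affects marginals shared by many sequences, and raising the wrong sibling can leave the decoder's output optimal (Appendix \ref{example}). Completing the step by evaluating $g$ means working out the new marginal of each window. That marginal depends on where the window lies and on whether it agrees with the prefix.

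The edit replaces both the lemma and this calculation by one observation: writing $a$ in a position can only help an output that has $a$ there, and can only hurt an output that does not. The same observation tells us which sibling to raise. It also makes all $N$ a single case, since $N$ does not appear in the proof. Finally, we count queries prefix by prefix, so the two averaging steps become one geometric sum.

\subsection{Other losses and decoders that can err}

The proof uses only (A) and (B). It therefore applies unchanged to every loss that is a nondecreasing function of the set of mismatches and vanishes exactly on the empty set. Examples include Hamming losses with positive position weights, and positive combinations of N-gram Hamming losses for different $N$.

The edit also shows that allowing occasional errors saves only a constant factor. This extension is not needed for Theorem \ref{main theorem}.

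\begin{prop}\label{error prop}
Let $q\ge2$ and $0\le\delta<1/2$. Suppose that, for every predictor, a decoder halts almost surely and returns an optimal output for the N-gram Hamming loss with probability at least $1-\delta$. Then its expected number of queries on the uniform predictor is at least
\[
\bigl(1-\sqrt{2\delta}\bigr)(q^L-1).
\]
\end{prop}

We prove this in Appendix \ref{error proof}, by combining the edit with the reasoning behind the block sensitivity bound of \citet{nisan1991}.

\section{Conclusion and future work}

The exponential cost of optimal decoding comes from two features of the loss. All outputs tie on the uniform distribution, and repairing a mismatch never hurts. An edit of one token after any prefix can then break the tie against the decoder, so the decoder has to inspect every prefix.

An edit after a long prefix changes the risks by an exponentially small amount. The argument therefore does not address decoders that are allowed a fixed positive excess risk. It would be interesting to determine their query complexity in terms of $N$, $L$, $q$ and the tolerance.

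\appendix

\section{Proofs and examples}

\subsection{Proof of Theorem \ref{main theorem}}\label{main proof}

\begin{proof}
Fix a run of $\D$ that has positive probability under $p$, and let $\hat y$ be its output. Suppose that, for some prefix $w$ of length $j-1$ and some tokens $a\ne b$, the run queries neither $(w,a)$ nor $(w,b)$. Name the two tokens so that $\hat y_j\ne a$.

Draw $Y$ uniformly from $\V^L$, and obtain $Y'$ from it by the following edit: {\em if $Y$ begins with $wb$, toss a fair coin, and on heads replace this $b$ by $a$.} The edit neither reads nor alters later tokens. So the law $p'$ of $Y'$ has $p'(a\mid w)=\frac{3}{2q}$ and $p'(b\mid w)=\frac{1}{2q}$, and all its other next-token probabilities are $\frac1q$. The run thus has the same positive probability under $p'$, and $\hat y$ must be optimal for $p'$.

Let $z\in\V^L$ begin with $wa$. Writing $a$ in position $j$ never repairs a mismatch with $\hat y$ and never creates one with $z$. With positive probability, the edit turns some $Y\ne z$ into $z$ itself. By (A) and (B),
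\[
\Ev{\ell(z,Y')}<\Ev{\ell(z,Y)}=\Ev{\ell(\hat y,Y)}\le\Ev{\ell(\hat y,Y')},
\]
so $\hat y$ is not optimal for $p'$, a contradiction. Hence the run queries at least $q-1$ tokens after every prefix, which makes at least
\[
(q-1)(1+q+\dots+q^{L-1})=q^L-1
\]
queries in all.
\end{proof}

\subsection{Example in which the direction of the edit matters}\label{example}

Let $\V=\{0,1\}$, $L=2$ and $N=1$. Consider a run on the uniform predictor that queries the token $0$ after the empty prefix and after the prefix $0$, and then outputs $00$. The only pair of unqueried siblings follows the prefix $1$.

If we raise $p(0\mid 1)$ to $3/4$, then $g(00)=g(10)=9/8$ and $g(01)=g(11)=7/8$. The favored sequence $10$ only ties with the output $00$, which stays optimal. The rule $a\ne\hat y_j$ tells us to raise $p(1\mid1)$ to $3/4$ instead, and then $g(11)=9/8>7/8=g(00)$.

\subsection{Proof of Proposition \ref{error prop}}\label{error proof}

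\begin{proof}
Run the decoder on the uniform predictor, call its output $\hat y$, and fix a prefix $w$ of length $j-1$. For an ordered pair of distinct tokens $a,b$, let $E_{a,b}$ be the event that neither $(w,a)$ nor $(w,b)$ is queried and $\hat y_j\ne a$. Let $p'$ be the predictor built from $w,a,b$ in Appendix \ref{main proof}. As shown there, each run in $E_{a,b}$ has the same probability under $p'$, and its output is not optimal for $p'$. Hence $\Pr(E_{a,b})\le\delta$.

Let $U$ be the number of tokens left unqueried after $w$, and let $M=\max\{U-1,0\}$. At least $M^2$ of the events $E_{a,b}$ occur, since there are at least $M$ choices of an unqueried $a\ne\hat y_j$, and for each there are $M$ choices of $b$. As $q\ge 2$,
\[
\Ev{M}^2\le\Ev{M^2}\le\delta q(q-1)\le2\delta(q-1)^2.
\]
The decoder queries $q-U\ge q-1-M$ tokens after $w$, so in expectation it queries at least $(1-\sqrt{2\delta})(q-1)$ of them. Summing over the $1+q+\dots+q^{L-1}$ prefixes gives the bound.
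\end{proof}

\end{document}
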